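# What a passed validity test leaves to gain: a sharp ceiling for nearest-neighbour learners and an exception for SMOTE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassanat, Tarawneh and Altarawneh ask two things of synthetic minority data: a low error on a nearest-neighbour test against withheld real data, and a gain over class weights and tuned thresholds. They argue that interpolation cannot deliver both, whereas a generator with new information can. We determine how far the two demands are compatible, for Euclidean distance and optimally tuned $k$-nearest-neighbour classifiers.

Fix a dimension $d\ge2$ and a bound $D$ on the Kullback–Leibler divergence from the minority law to the generator's mean law. With at least $\log^2(1/\varepsilon)$ minority examples, the largest expected F1 gain at expected test score at most $\varepsilon$ is
$$(1+o(1))\,\frac{\gamma_d+D}{2\log(1/\varepsilon)}\qquad(\varepsilon\to0),$$
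where $\gamma_d$ is within a factor $2e$ of the kissing number. For $D=0$, no other learner improves the underlying worst-case guarantee by more than a constant factor.

SMOTE obeys a logarithmic ceiling once its score is far below the reciprocal of the imbalance ratio. Without that condition it can escape entirely. We construct extremely imbalanced planar data on which SMOTE is perfectly valid, its score tends to zero and its gain tends to one, while real minority data fail the test with probability tending to one.

## 1 Introduction

A bank has few confirmed cases of a new kind of fraud, and a vendor offers synthetic ones. The bank checks them against real records that the vendor has never seen. For almost every synthetic case, the nearest real record is indeed a fraud. Having passed this check, how much can the synthetic data still improve the bank's classifier?

The check is the split test $\mathrm{ER}_{\rm split}$ of Hassanat, Tarawneh and Altarawneh [1]. Their standard requires both a vanishing score and a positive *information gain*, meaning an improvement that class weights and threshold moves cannot reproduce. They prove that class overlap imposes a limiting floor on the invalidity of SMOTE [2], using its convergence to the minority law [3]. For the other half of their dilemma, that valid data are redundant, they give experiments and the argument that separable classes are easy to classify. They conclude that only a generator with outside knowledge can meet the standard.

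Separability, however, says nothing about what a given sample can learn. The test score does, because the withheld half is as large as the training half. We use this to turn the redundancy claim into a finite-sample inequality, and then show that the inequality cannot be improved.

*What "gain" means.* We compare the best F1 of a $k$-nearest-neighbour ($k$-NN) classifier before and after augmentation. On both sides, $k$ and the vote threshold are chosen optimally for the population. This covers every class weight and every threshold, so a gain cannot be a shift of the operating point. The generator may know the true distribution.

Our contributions:

**(i)** A distribution-free ceiling on the gain in terms of the test score and the generator's unfaithfulness (§2).

**(ii)** Examples attaining its leading constant in every fixed dimension $d\ge2$, and a lower bound against all learners (§3).

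**(iii)** A ceiling for SMOTE that involves the imbalance ratio, and an extremely imbalanced planar example in which SMOTE meets both demands with gain tending to one (§4).

**(iv)** A stricter test whose guarantee does not depend on the dimension (§5).

Formal statements and all proofs are in the Supplementary Information.

## 2 A passed test caps the gain

**Three quantities.** Each half of the data has $n$ minority and $\rho n$ majority points. Write $\mathrm{ER}(G)$ for the expected test score of a generator $G$ and $I(G)$ for its gain. We measure unfaithfulness by $D(G)=\mathrm{KL}(f_1\|\bar g)$, where $f_1$ is the minority law and $\bar g$ is the law of a synthetic point, averaged over training samples. Random oversampling and the perfect sampler of $f_1$ both have $D(G)=0$.

**The ceiling.** If $\mathrm{ER}(G)\le\varepsilon$, $D(G)\le D$ and $n\ge\log^2(1/\varepsilon)$, then (Theorem 1)
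$$I(G)\ \le\ (1+o(1))\,\frac{\gamma_d+D}{2\log(1/\varepsilon)}.\tag{1}$$
The classes may have arbitrary densities, and the $o(1)$ depends only on $\varepsilon$ and $D$. The constant $\gamma_d$ is the supremum of the expected number of points of a Poisson sample that have a fixed extra point as nearest neighbour. It lies between $\tau_d/(2e)$ and $\tau_d$, where $\tau_d$ is the kissing number.

**Why a logarithm.** A ball that holds $\lambda$ minority points on average is empty with probability about $e^{-\lambda}$. For a faithful generator, a score of $\varepsilon$ therefore means that most minority points have at least about $\log(1/\varepsilon)$ minority neighbours before their first majority neighbour. A unanimous vote of somewhat fewer neighbours, a rule going back to Hellman [4], then misses few minority cases.

It also raises few false alarms. Each false alarm needs the support of $k$ minority points, and by Stone's geometric argument [5,6] a minority point supports at most $\gamma_d$ of them on average. So the real data already classify well, and little is left to gain.

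## 3 The ceiling cannot be lowered

**The constant is exact.** For fixed $d\ge2$ and $D\ge0$, and sufficiently large sample size and imbalance, there are separable distributions and perfectly valid generators attaining (1) to first order (Theorem 2). For $D=0$ the generator is the perfect sampler. The examples surround small minority clusters with sparse majority points that see exactly the same sequence of neighbour labels as the clusters do.

**Another learner does not help.** For small $\varepsilon$, large $n$ and any imbalance ratio, every learner loses at least a constant times $\min\{1,\tau_d/\log(1/\varepsilon)\}$ of F1 on some distribution where the perfect sampler scores at most $\varepsilon$ (Theorem 3). Fresh minority data reduce that loss to $e^{-\rho}$.

Thus a pass by the perfect sampler guarantees near-perfect learning from real data exactly when $\log(1/\varepsilon)/\tau_d\to\infty$. Since $\tau_d=2^{\Theta(d)}$ [7], the score must be doubly exponentially small in the dimension.

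## 4 SMOTE can escape under extreme imbalance

**A second ceiling.** SMOTE need not have finite $D(G)$, so it requires its own argument. With $K$ neighbours and score at most $\varepsilon$, its gain is at most
$$\frac{24\gamma_d+39}{\log\big(1/(K\tau_d\,\rho\,\varepsilon)\big)},\tag{2}$$
provided the denominator is positive and at most $n$ (Theorem 4). Unlike (1), this bound involves the imbalance ratio $\rho$.

**Valid and informative.** The factor $\rho$ cannot be removed. Theorem 5 gives planar distributions with the following limits, when the imbalance grows fast enough.

| Quantity | Limit |
|---|---|
| True validity of SMOTE | 1 |
| Test score of SMOTE | 0 |
| Test score of real minority data | 1 |
| Best F1 of $k$-NN on real data, over all $k$ and thresholds | 0 |
| F1 of plain 1-NN after SMOTE | 1 |

Most real minority points lie just outside a convex region in which the test votes minority. The segments between them lie almost entirely inside it. Those segments also pass near the minority locations that the sample missed. On these data interpolation meets the standard and the perfect sampler does not, the reverse of what [1] anticipates.

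## 5 A dimension-free test

Let a synthetic point pass only if its nearest withheld minority point is less than *half* as far as its nearest withheld majority point. Under the conditions of (1) for this stricter score, a simple rule trained on real data has expected F1 loss at most $(1+o(1))(1+D)/(2\log(1/\varepsilon))$. This holds in every separable metric space (Proposition 1). The device resembles Lowe's distance-ratio test [8].

## 6 Scope and limitations

**Learner and metric.** The exact ceiling and the planar example concern Euclidean $k$-NN trained on one half of the data. The experiments in [1] use logistic regression and boosted trees, with a different default distance. Our example refutes the general claim that interpolation cannot meet the standard. It does not contradict those experiments or show a gain across classifiers.

**Worst cases.** The distributions are constructed for the purpose, and the gains in Theorems 2 and 5 use very large imbalance ratios. Formula (1) is asymptotic in $\varepsilon$ and gives no numerical guarantee at the cutoff $0.10$ used in [1].

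**What remains open.** We do not evaluate $\gamma_d$ in closed form. We locate, within a factor $O(\log^5\rho)$, the score below which a pass by SMOTE forces a good baseline. We do not determine the smallest imbalance at which SMOTE realises a gain near one.

## 7 Discussion

Cover and Hart [9] relate the limiting nearest-neighbour error to class overlap, and Chaudhuri and Dasgupta [10] give finite-sample bounds in terms of the distribution near the class boundary. For oversampling, Xia and Klusowski [11] bound excess risk through the discrepancy between synthetic and true minority laws. Ma, Lyu and Zhang [12] study when augmentation improves ranking metrics and threshold-tuned F1.

The present bounds start instead from the test score of [1], which measures errors on one class only. For a faithful generator that score controls the attainable error on both classes, but only logarithmically. For SMOTE it must also be read against the imbalance ratio.

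---

# Supplementary Information

## A Formal framework

**Setup.** Let $f_1,f_0$ be Lebesgue densities on $\mathbb R^d$, also written for the corresponding measures. A *half* consists of $n$ points from $f_1$ and $N=\rho n\ge n$ points from $f_0$, all independent. The training half $\mathsf A$ and the withheld half $\mathsf B$ are independent. Balls $B(x,r)$ are closed, and $\Lambda=\log(1/\varepsilon)$.

A generator $G$ specifies a law $g_{\mathsf A}$, which may depend on $\mathsf A,f_0,f_1$. Put $\bar g=\mathbb E g_{\mathsf A}$ and $D(G)=\mathrm{KL}(f_1\|\bar g)$. The augmented set $\mathsf A^+$ adds to $\mathsf A$ a further $N-n$ conditionally independent draws from $g_{\mathsf A}$, labelled minority.

SMOTE with $K<n$ neighbours picks a uniform minority seed, a uniform partner among its $K$ nearest minority neighbours, and a uniform point on the segment between them.

**Definition 1 (score and validity).** $\mathrm{ER}(G)$ is the probability that the point of $\mathsf B$ nearest to a synthetic point is majority. As in [1], the validity $V(G)$ is the mean of $\eta=f_1/(f_1+\rho f_0)$ at a synthetic point.

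For a classifier $h$, put $\alpha=f_1(h=0)$ and $\beta=\rho f_0(h=1)$. Its population F1 satisfies $1-F_1=(\alpha+\beta)/(2-\alpha+\beta)$. Hence
$$\frac{\alpha+\beta}{2+\alpha+\beta}\ \le\ 1-F_1\ \le\ \min\Big\{\alpha+\beta,\ \frac{\alpha+\beta+\alpha^2}{2}\Big\}.\tag{S1}$$
The last bound holds because $1-F_1-\frac{\alpha+\beta}2=\frac{\alpha^2-\beta^2}{2(2-\alpha+\beta)}$.

**Definition 2 (headroom and gain).** The rule $h_{k,j}$ predicts minority when at least $j$ of the $k$ nearest training points are minority. Let $F^*(S)=\max_{k,j}F_1(h_{k,j})$ for a training set $S$. Define
$$H=1-\mathbb EF^*(\mathsf A),\qquad I(G)=\mathbb EF^*(\mathsf A^+)-\mathbb EF^*(\mathsf A)\le H.$$

**Neighbour counts.** Given a half, let $s(x)$ be the distance from $x$ to its majority points. Let $M(x)$ count its minority points at distance less than $s(x)$, and put $\lambda(x)=nf_1(B(x,s(x)))$. Conditionally on the majority points, $M(x)\sim\mathrm{Bin}(n,\lambda(x)/n)$. Since $\mathsf B$ is independent of the synthetic point,
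$$\mathrm{ER}(G)=\mathbb EW,\qquad W=\int(1-\lambda/n)^n\,d\bar g.\tag{S2}$$
As $\bar g$ is deterministic, (S2) also holds with $\lambda$ computed from $\mathsf A$. The unanimous rule $h_{k,k}$ equals $\mathbf 1[M\ge k]$. We write $\alpha_k,\beta_k$ for its errors.

**Standard tools.** We use three inequalities.

- *Chernoff.* A binomial variable $X$ with mean $\nu$ satisfies $\mathbb P(X\le\nu-t)\le e^{-t^2/(2\nu)}$ and $\mathbb P(X\ge3\nu/2)\le e^{-\nu/12}$.
- *Donsker–Varadhan.* For bounded $\psi$, $\int\psi\,df_1\le D(G)+\log\int e^\psi d\bar g$.
- *Turán.* A graph on $r$ vertices with independence number at most $a$ has at least $r(r/a-1)/2$ edges.

**The constant.** The kissing number $\tau_d$ is the largest number of unit vectors with pairwise angles at least $60^\circ$. Define
$$\gamma_d=\sup_\mu\int e^{-\mu(B(z,|z|))}\,\mu(dz),$$
where $\mu$ ranges over finite absolutely continuous measures on $\mathbb R^d$.

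**Lemma S (Stone's constant).** *There are at least $\tau_d/2$ unit vectors with pairwise distances greater than $1$. Moreover, $\tau_d/(2e)\le\gamma_d\le\tau_d$.*

*Proof.* If two points are each closer to $y$ than to one another, they subtend an angle greater than $60^\circ$ at $y$. By the Mecke formula [13], the integral defining $\gamma_d$ is the expected number of points of a Poisson process of intensity $\mu$ that are closer to $0$ than to any other point. This gives $\gamma_d\le\tau_d$.

Take a kissing configuration $(u_i)$ and a vector $v$ with $\langle u_i,v\rangle>0$ for at least half the indices. For those indices and small $t>0$, we have $|u_i-tv|<1\le|u_i-u_j|$. The directions of the vectors $u_i-tv$ therefore have pairwise angles greater than $60^\circ$.

Finally, put unit mass on a tiny ball around each of these unit vectors. Each ball contributes $e^{-1}$ to the integral. ∎

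## B The ceiling

**Lemma F (false-alarm budget).** *For all densities and sample sizes, $\sum_{k\ge1}\mathbb E\beta_k\le\gamma_d$. In particular, $\mathbb E\beta_k\le\gamma_d/k$.*

*Proof.* We have $\sum_k\beta_k=\rho\int M\,df_0$. Its expectation is
$$\int\!\!\int\big(1-f_0(B(z,|z-y|))\big)^N\,Nf_0(dz)\,f_1(dy).$$
For each $y$, use $1-p\le e^{-p}$ and take $\mu=Nf_0$, translated by $-y$. The inner integral is then at most $\gamma_d$. The second claim follows because $\beta_k$ is nonincreasing. ∎

**Theorem 1 (logarithmic ceiling).** *Fix $D\ge0$. If $n\ge\Lambda^2$, $\mathrm{ER}(G)\le\varepsilon$ and $D(G)\le D$, then*
$$I(G)\le H\le(1+o(1))\frac{\gamma_d+D}{2\Lambda}\qquad(\varepsilon\to0),$$
*where the $o(1)$ depends only on $\varepsilon$ and $D$. The same bound holds for the expected F1 loss of a unanimous rule with a random $k$ whose law depends only on $\varepsilon$.*

*Proof.* Let $t=\lceil\Lambda^{2/3}\rceil$, $m=\lfloor\Lambda\rfloor-3t$ and $\Lambda'=m+2t\le\Lambda-t$. Take $\varepsilon$ small enough that $m\ge1$. Pointwise,
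$$\sum_{k=1}^{m+t}\mathbf 1[M<k]=(\Lambda'-t-M)_+\le(\Lambda'-\lambda)_++\Lambda\,\mathbf 1\big[M<\min(\lambda,\Lambda')-t\big].$$
Given the majority points, $M$ stochastically dominates a binomial variable of mean $\min(\lambda,\Lambda')\le\Lambda$. The last event therefore has probability at most $e^{-t^2/(2\Lambda)}$.

Where $\lambda\le\Lambda'$, we have $\lambda/n\le1/2$ and $\lambda^2/n\le1$. The bound $\log(1-p)\ge-p-p^2$ for $p\le1/2$ then gives $e^{-\lambda}\le e(1-\lambda/n)^n$. By Donsker–Varadhan,
$$\int(\Lambda'-\lambda)_+\,df_1\le D+\log\big(1+e^{\Lambda'+1}W\big)\le D+e^{\Lambda'+1}W.$$
Together with (S2), this yields a random variable $\xi\ge0$ such that
$$\sum_{k=1}^{m+t}\alpha_k\le D+\xi,\qquad \mathbb E\xi\le e^{1-t}+\Lambda e^{-t^2/(2\Lambda)}=o(1).$$
Since $\alpha_k$ is nondecreasing, $\alpha_m\le\min\{1,(D+\xi)/t\}$. Thus
$$\sum_{k\le m}\alpha_k^2\le\alpha_m(D+\xi)\le\xi+D(D+\xi)/t,$$
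which has expectation $o(1)$. Average (S1) over $k\le m$ and apply Lemma F:
$$H\le\frac1m\sum_{k=1}^m\mathbb E\big[1-F_1(h_{k,k})\big]\le\frac{\gamma_d+D+o(1)}{2m}.$$
Finally, $m\sim\Lambda$ and $\gamma_d\ge1/e$. ∎

**Proposition 1 (half-distance test).** *Let $f_0,f_1$ be probability laws on a separable metric space. Let $M'(x)$ count the minority points at distance less than $s(x)/2$. Suppose that $n\ge\Lambda^2$, $D(G)\le D$, and a synthetic point has $M'=0$ in $\mathsf B$ with probability at most $\varepsilon$. Then the rule $\mathbf 1[M'\ge k]$ trained on $\mathsf A$, with $k$ as in Theorem 1, has expected F1 loss at most $(1+o(1))(1+D)/(2\Lambda)$.*

*Proof.* Fix $y$ and take $N+1$ independent majority points. By the triangle inequality, at most one of them is less than half as far from $y$ as from each of the others. By exchangeability, the inner integral in Lemma F is replaced by a quantity at most $N/(N+1)<1$. The proof of Theorem 1 uses no other geometry, so it applies with open balls of radius $s(x)/2$. ∎

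## C Sharpness

The *count* of a region means its mass under $nf_1$ or $Nf_0$, according to its class. Thus $n(\alpha+\beta)$ is the total misclassified count. Mass placed on a ball is uniform on it.

**Theorem 2 (the constant is attained).** *Fix $d\ge2$, $D\ge0$ and $\delta>0$. Take $\varepsilon$ sufficiently small, then $n$ sufficiently large, then $N$ sufficiently large. There are bounded densities with disjoint compact supports and a generator with*
$$V(G)=1,\qquad \mathrm{ER}(G)\le\varepsilon,\qquad D(G)\le D,\qquad I(G)\ge\frac{\gamma_d+D-\delta}{2\Lambda}.$$
*If $D=0$, the generator is the perfect sampler.*

*Proof.* **The halo.** Let $\mathcal T_w=\{x:\max_{i\ge2}|x_i|<w\}$, a tube around the first axis. Start with a nearly optimal measure in the definition of $\gamma_d$. Truncating the measure only increases the integrand, and rescaling space leaves the integral unchanged.

By monotone convergence, we can therefore find $w>0$, $0<\sigma<w/2$, and a measure $\mu$ of bounded density supported in $B(0,1)\setminus\mathcal T_{2w}$, with
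$$\int e^{-\mu(B(z,|z|+\sigma))}\,\mu(dz)>\gamma_d-\delta/2.\tag{S3}$$
Put $m_0=\mu(\mathbb R^d)$, $L=\log(3/\varepsilon)$, $q=D/L$ and $b=n^{-2}$. Take $\varepsilon$ small enough that $L\ge m_0$ and $q\le1/4$.

**The distribution.** A *cell* consists of a minority *hub* $B(0,\sigma)$ and a majority *halo*. There are two kinds.

- There are $J=\lfloor(1-q-b)n/L\rfloor$ large cells. Each has hub count $(1-q-b)n/J\ge L$ and halo count measure $\mu$.
- If $D>0$, there are $n^2$ small cells. Each has hub count $a=q/n$ and halo count measure $a\mu/m_0$.

Translate the $i$th cell by $3^iTe_1$, with $T$ large. Let $\Omega$ be the union of the cells, and choose $R$ with $\Omega\subset B(0,R/4)$. Add three more components:

- a minority *beacon*, a tiny ball at $-Re_1$ of $f_1$-mass $b$;
- majority *walls*, tiny balls at $-Re_1\pm2we_i$ for $2\le i\le d$, each of count $\sqrt n$;
- a majority *bulk*, a unit ball at $-10Re_1$ carrying the remaining majority mass.

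The points closer to the beacon's centre than to every wall centre form exactly $\mathcal T_w$. So, if the beacon and walls are small enough, every hub point is closer to the whole beacon than to any wall. Likewise, every halo point is closer to some whole wall than to the beacon.

**The generator.** With probability $\varepsilon/3$, draw from $f_1$. Otherwise draw from $f_1$ conditioned to avoid the small hubs. Then $V(G)=1$. The density is $(\varepsilon/3)f_1$ on the small hubs and at least $f_1$ elsewhere, so $D(G)\le qL=D$.

A point of a large hub passes the test whenever $\mathsf B$ meets that hub. Hence, for large $n$,
$$\mathrm{ER}(G)\le e^{-L}+q\varepsilon/3+2b\le\varepsilon.$$

**Before augmentation.** Take points in cells $i\ne i'$ with local coordinates $v,v'$. Their distance is
$$T|3^i-3^{i'}|\pm(v'_1-v_1)+O(1/T),$$
with a sign depending only on $i,i'$. For fixed $i$, the numbers $|3^i-3^{i'}|$ are distinct. The local first coordinates of the sample points are almost surely distinct, and their law does not depend on $T$.

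Thus, for $T$ large given $n,N$, the following holds with probability at least $1-2/n$. The half $\mathsf A$ misses the beacon, and all points of any one cell see the sample points of the other cells in the same order.

Call a halo point $z$, in local coordinates, *exposed* if $B(z,|z|+\sigma)$ contains no sample point of its halo. On the event above, the exposed points and the hub points of a cell see identical label sequences. First comes the hub's sample, then the halo's sample, then the other cells, and then only majority points.

Every $h_{k,j}$ is therefore constant on the union of a hub and its exposed set. It misclassifies one of the two, and the hub's count is at least the halo's. So every rule satisfies $\alpha+\beta\ge\Xi$, where $n\Xi$ is the total exposed count.

We have $\Xi\le m_0/L+q$. A point $z$ of a large halo is exposed with probability $(1-\mu(B(z,|z|+\sigma))/N)^N$. A small halo is unsampled with probability at least $1-a$. For large $N$, (S3) gives
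$$\mathbb E\Xi\ge(J/n)(\gamma_d-\delta/2)+q(1-a).$$
By (S1),
$$H\ge\frac{(1-q)(\gamma_d-\delta/2)+D}{L\,(2+m_0/L+q)}-o_n(1),\tag{S4}$$
where $o_n(1)\to0$ as $n\to\infty$ with $\varepsilon$ fixed.

**After augmentation.** For $N$ large given $n$, three things hold with probability $1-o_n(1)$. The beacon contains a synthetic point, every wall is sampled, and the bulk holds more than $N/2$ points.

Let $k-1$ be the number of points of $\mathsf A^+$ in $\Omega$, and let $j-1$ be the number of minority points among them. A point of $\Omega$ sees all of these first. So $h_{k,j}$ accepts it exactly when its nearest training point outside $\Omega$ is minority. This accepts every hub and rejects every halo.

The rule tolerates only $k-j$ majority neighbours, which is the number of halo sample points. A bulk point has more than that among its $k$ nearest, so it is rejected. Hence $\alpha\le b$ and $\beta\le2d/\sqrt n$.

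It follows that $I(G)\ge H-o_n(1)$. As $\varepsilon\to0$, we have $L\sim\Lambda$, $q\to0$ and $m_0/L\to0$, so (S4) proves the claim. ∎

The next proof is a standard random-labelling argument (compare [6, Ch. 14]), applied to a configuration from Lemma S.

**Theorem 3 (all learners).** *Let $d,K\ge1$, $0<\varepsilon<1$, $L=4K+16\log(2/\varepsilon)$ and $N\ge n\ge2L+\tau_d$. For every learner trained on $\mathsf A$, there are densities with disjoint supports such that:*

1. *the perfect sampler, random oversampling and SMOTE all have $\mathrm{ER}\le\varepsilon$;*
2. *the learner has $\mathbb E[1-F_1]\ge\dfrac{\tau_d}{128(\tau_d+4L)}$;*
3. *after augmentation by the perfect sampler, a fixed-radius rule has $\mathbb E[1-F_1]\le e^{-\rho}$.*

*Proof.* Take unit vectors $u_1,\dots,u_m$ from Lemma S, so that $\tau_d/2\le m\le\tau_d$. A *star* consists of a hub at $0$ and satellites at the $u_i$, all balls of a small radius $\sigma$. Place $J=\lfloor n/(2L+m)\rfloor$ pairs of stars, with all stars far apart.

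For each pair and each $i$, toss a fair coin. It decides which of the two $i$th satellites is minority and which is majority, each with count $1$. Divide the remaining minority mass equally among the hubs, so that each has count at least $L$. Put the remaining majority mass far away.

(1) Consider the points closer to every point of a given hub than to every point of the majority support. This set is convex. For small $\sigma$ it contains the hub and the minority satellites of its star. Any convex combination of these points therefore passes unless $\mathsf B$ misses the hub, which has probability at most $e^{-L}\le\varepsilon/2$.

SMOTE's partner lies in the seed's star whenever the hub holds at least $K$ of the other $n-1$ minority points. That number is binomial with mean at least $L/2\ge2K$. It is below $K$ with probability at most $e^{-L/16}\le\varepsilon/2$.

(2) Two corresponding satellites are both unsampled with probability $(1-1/n)^n(1-1/N)^N\ge1/16$. Their coin is then still fair given the data. If the learner accepts volume fractions $p,p'$ of them, its misclassified count is $1-p+p'$ or $1+p-p'$, with mean $1$.

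Let $n\Xi$ be the misclassified count in all satellites. Then $\Xi\le2$ and
$$\mathbb E\Xi\ge\frac{Jm}{16n}\ge\frac{m}{32(2L+m)}\ge\frac{\tau_d}{32(4L+\tau_d)}.$$
By (S1), $1-F_1\ge\Xi/4$. Some outcome of the coins gives at least the average loss.

(3) Predict minority when a minority point of $\mathsf A^+$ lies within distance $2\sigma$. Then $\beta=0$ and $\mathbb E\alpha\le(1-1/n)^N\le e^{-\rho}$. ∎

## D SMOTE

**Theorem 4 (ceiling for SMOTE).** *Suppose SMOTE with $K$ neighbours has $\mathrm{ER}\le\varepsilon$, and put $\Lambda_*=\log(1/(K\tau_d\rho\varepsilon))$. If $0<\Lambda_*\le n$, then*
$$I(\mathrm{SMOTE})\le H\le\frac{24\gamma_d+39}{\Lambda_*}.$$

*Proof.* Put $L=\Lambda_*/12$ and condition on the majority points of $\mathsf B$. Let $S=\{x:\lambda(x)\le L\}$ and $q=f_1(S)$. Call $x,x'\in S$ *linked* if they have the same nearest majority point $z$ and subtend an angle at most $60^\circ$ at $z$.

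Among any $N\tau_d+1$ points of $S$, two are linked. If $q>0$, apply Turán's theorem to $r$ independent draws from $f_1(\cdot\mid S)$, take expectations, and let $r\to\infty$. This shows that linked pairs have $f_1\otimes f_1$-measure at least $q^2/(N\tau_d)$.

By symmetry, at least half of that measure satisfies $|x'-z|\le|x-z|$. Call these ordered pairs *good*. A good pair has two properties.

- The angle condition gives $|x-x'|\le|x-z|=s(x)$. Hence $f_1(B(x,|x-x'|))\le L/n$.
- For each $y$, the function $v\mapsto|v-y|^2-|v-z|^2$ is affine. So, for $\tilde x\in[x,x']$, the ball $B(\tilde x,|\tilde x-z|)$ lies in $B(x,s(x))\cup B(x',s(x'))$. Hence $\lambda(\tilde x)\le2L$.

Each of the $n-1$ other minority points of $\mathsf A$ may be the seed's nearest minority neighbour, and these events are disjoint. SMOTE selects that neighbour with probability $1/K$. Counting only good pairs, and using $1-p\ge e^{-2p}$ for $p\le1/2$,
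$$\varepsilon\ge\frac{n-1}{K}\cdot\frac{\mathbb Eq^2}{2N\tau_d}\Big(1-\frac Ln\Big)^{n-2}\Big(1-\frac{2L}n\Big)^n\ge\frac{e^{-6L}\,\mathbb Eq^2}{4K\tau_d\rho}.$$
Thus $\mathbb Eq\le2e^{-\Lambda_*/4}$. The same bound holds with $\lambda$ computed from $\mathsf A$.

Take $k=\lceil L/2\rceil$. Outside $S$, Chernoff's bound gives $\mathbb P(M<k)\le e^{-L/8}$. By (S1) and Lemma F,
$$H\le2e^{-\Lambda_*/4}+e^{-\Lambda_*/96}+24\gamma_d/\Lambda_*.$$
Since $e^{-u}\le1/(eu)$, the first two terms total at most $104/(e\Lambda_*)<39/\Lambda_*$. ∎

**Theorem 5 (valid and informative interpolation).** *Fix $K\ge1$. For all sufficiently small $\varepsilon$ and every $n\ge\Lambda^2$, there are bounded densities on $\mathbb R^2$ with disjoint compact supports such that, whenever $\rho\ge n^2\Lambda/\varepsilon$:*

1. *SMOTE has $V=1$ and $\mathrm{ER}\le\varepsilon$;*
2. *the perfect sampler and random oversampling have $\mathrm{ER}=1-o(1)$;*
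3. *$\mathbb EF^*(\mathsf A)=o(1)$;*
4. *if $\rho$ is sufficiently large given $n$ and $\varepsilon$, then 1-NN after SMOTE has expected F1 equal to $1-o(1)$, so $I(\mathrm{SMOTE})=1-o(1)$.*

*Here $o(1)\to0$ as $\varepsilon\to0$, uniformly in the permitted $n,\rho$.*

*Proof.* **The sites.** Put $J=\lceil n^2/\varepsilon\rceil$, $\theta=\varepsilon/16$, $\omega=1/(10J)$ and $t_j=2(J-j+1)\omega$. For a large $R$ and $1\le j\le J$, define
$$x_j=R^j(1,\ t_j+\omega),\qquad z_j=\frac{2\omega R^j}{(1+\theta)(1+t_j^2)}\,(-t_j,\ 1).$$
The minority sites are the $x_j$ and the hub $x_0=0$. The majority sites are the *guards* $z_j$ and the *decoy* $z_*=(R^{J+1},0)$. All minority sites lie in a cone at the origin of angle less than $0.3$.

Let $\phi_z(x)=2\langle x,z\rangle/|z|^2$, so that $|x-z|^2=|x|^2+(1-\phi_z(x))|z|^2$. For $i,j\ge1$,
$$\phi_{z_j}(x_i)=(1+\theta)\,R^{i-j}\,\big(2(j-i)+1\big),\qquad \phi_{z_*}(x_i)\le2/R.$$
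For large $R$, four properties follow.

**(P1)** *If $i\ne j$ and $u\in[2\theta,1-2\theta]$, then $(1-u)x_i+ux_j$ is strictly closer to the hub than to any majority site.* Indeed, $\phi_{z_j}(x_j)=1+\theta$, and every other value $\phi_z(x_i)$ is at most $1/2$. At the interpolated point, therefore, $\phi_z\le(1-2\theta)(1+\theta)+\theta<1$.

**(P2)** *For $j\ge1$, the unique nearest other site to $x_j$ is $z_j$, at distance at least $0.8|x_j|$.* We have $|x_j-z_j|^2=|x_j|^2-\theta|z_j|^2$, so $|x_j-z_j|/|x_j|$ is less than $1$ and independent of $R$. Sites of lower index are at distance $(1+O(1/R))|x_j|$. Sites of higher index, and the decoy, are at distance of order at least $R|x_j|$. Finally, $|z_j|\le2\omega R^j\le0.2|x_j|$.

**(P3)** *Each $x_j$ is closer to every minority site of lower index than to any of higher index.* This follows from the separation of scales.

**(P4)** *The decoy is closer to every minority site than to any guard.* Minority sites are within $|z_*|$ of it. Guards have negative first coordinate, so they are farther.

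**The distribution.** Replace the sites by discs of a common radius $\sigma$. Take $\sigma$ small enough to preserve the strict comparisons above, with $\sigma<|x_1|/100$. The convex hull $C$ of the minority discs is then at distance more than $2\sigma$ from the majority discs, after decreasing $\sigma$ if necessary. This is possible because the minority sites have first coordinate in $[0,R^J]$ and the majority sites do not.

Under $f_1$, give the hub mass $2/\Lambda$, and spread a *background* of mass $\varepsilon^2/n$ uniformly on $C$. Divide the rest equally among the other $J$ minority discs. Under $f_0$, give each guard mass $2/(2J+1)$ and the decoy mass $1/(2J+1)$.

A half contains a background point with probability at most $\varepsilon^2$. It misses the hub with probability at most $e^{-2n/\Lambda}\le\varepsilon^2$. It draws twice from the same non-hub minority disc with probability at most $\binom n2/J\le\varepsilon/2$.

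Let $N_j$ and $N_*$ count its points in the guards and the decoy. Put $\nu=N/(2J+1)\ge n\Lambda/3$. By Chernoff's bounds,
$$1\le N_*\le3\nu/2\le\min_jN_j\tag{S5}$$
except with probability at most $(J+2)e^{-\nu/16}=o(1)$.

**(1)** Every SMOTE point lies in $C$, where $\eta=1$. Suppose that $\mathsf A$ has no background point and no repeated non-hub disc, and that $\mathsf B$ meets the hub. If both parents lie in the hub, the synthetic point passes. Otherwise it passes by (P1), unless the interpolation weight lies outside $[2\theta,1-2\theta]$. Hence
$$\mathrm{ER}\le2\varepsilon^2+\varepsilon/2+4\theta\le\varepsilon.$$

**(2)** Both generators have $\bar g=f_1$. With probability $1-o(1)$, a draw from $f_1$ lies in a non-hub disc missed by $\mathsf B$, while $\mathsf B$ satisfies (S5) and has no background point. By (P2), its nearest withheld point lies in a guard.

**(3)** Suppose that $\mathsf A$ satisfies (S5) and has no background point. Let $x$ lie in an unsampled disc $j\ge1$. By (P2), at most $\min\{n,(k-N_j)_+\}$ of its $k$ nearest neighbours are minority. By (P4), every point of the decoy has exactly $\min\{n,(k-N_*)_+\}$, which is at least as many.

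Any rule $h_{k,j'}$ accepting such an $x$ therefore accepts the whole decoy. It has $\beta\ge\nu/n\ge\Lambda/3$, so $F_1\le6/\Lambda$. A rule accepting no such $x$ has recall at most $2/\Lambda+n/J+\varepsilon^2/n$, and its F1 is at most twice that. Thus $F^*(\mathsf A)=o(1)$ on an event of probability $1-o(1)$.

**(4)** Suppose in addition that $\mathsf A$ meets the hub and repeats no other minority disc. Every majority disc is sampled and is more than $2\sigma$ from $C$. So 1-NN on $\mathsf A^+$ has $\beta=0$. It also classifies every sampled minority disc correctly.

Consider an unsampled index $j\ge1$ below the largest sampled index. Let $l$ be the smallest sampled index above $j$. By (P3), the nearest minority neighbour of the point in disc $l$ has index below $l$, and hence below $j$.

The segment between the corresponding sites crosses the circle of radius $|x_j|$ inside the cone, so it passes within $0.3|x_j|$ of $x_j$. SMOTE therefore gives positive probability to $B(x_j,0.4|x_j|)$. By (P2), one synthetic point in that ball makes 1-NN correct on all of disc $j$.

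For a fixed minority sample, all these finitely many balls receive synthetic points with probability tending to one as $N\to\infty$. By dominated convergence, the same holds on average over minority samples.

Only the background and the discs above the largest sampled index can then be missed. By exchangeability, the latter have expected mass at most $1/(n+1)$. Now (S1) gives the claim. ∎

*Remark (the threshold).* With $n=\lceil\Lambda^2\rceil$ and the smallest permitted $\rho$, parts 1 and 3 give a score of $O(\rho^{-1}\log^5\rho)$ together with $H\to1$. For fixed $d,K$ and $n\to\infty$, Theorem 4 shows that a score of $o(1/\rho)$ forces $H\to0$.
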